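# Saddle points of reach-avoid games with damped double integrator dynamics under a lateral acceleration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker with acceleration bound $a$ approaches a target guarded by a defender with bound $b>a$. Both are damped double integrators. Lyu, Deng, Shi and Zhong proposed strategies based on the attacker's dominance region and verified a necessary condition for optimality. We prove sufficient conditions, taking the attacker's closest approach as the payoff. Suppose that an explicit lateral index of the initial state is at most $b-a$ and that a condition on the isochrone speeds holds. Then one non-anticipative strategy captures the attacker inside its initial dominance region and yields a saddle point for every target. For players within their terminal speeds, both conditions hold beyond an explicit separation. The threshold $b-a$ cannot be raised. For stationary plays in which the attacker is still approaching the target at capture, we also decide, apart from borderline cases, whether the final stage is optimal. The previously proposed reduced-acceleration strategy fails this test. For a point target, the results extend to the terminal-distance payoff under a homing condition on the attacker.

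## 1 Introduction

In a reach-avoid game an attacker tries to get to a target before a defender intercepts it. The geometric method of Isaacs [1] computes the attacker's dominance region (ADR) and sends both players to its point nearest the target. For simple motion this method is justified, because parallel pursuit keeps the attacker inside the initial Apollonius circle [2]. Feedback versions, general targets and general terminal costs are treated in [3–5]. Huang et al. [6] showed that among obstacles a defender who cannot see the future may be unable to hold the attacker in the initial ADR.

Less is known for players with inertia. Capture in finite time is covered by Pontryagin's theory of linear games [7], and Li et al. [8] studied time-optimal pursuit for damped double integrators. Coon and Panagou [9] considered target defense with double integrators. Samatov and Soyibboev [10,11] treated lifeline games for inertial players, including Pontryagin's damped model, by parallel pursuit. With inertia, however, the line of sight can keep its direction only if relative position and relative velocity are collinear.

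The closest work is that of Lyu, Deng, Shi and Zhong [12]. They describe the ADR for damped double integrators and propose two strategies. In the *ADR strategy* both players apply constant maximal acceleration. In the *multiple reachable region (MRR) strategy* the attacker applies a reduced one. Their main result [12, Theorem 3] is that the Hamiltonian vanishes along MRR plays and along certain ADR plays. This condition is only necessary. They leave open the cases of several nearest points and of interception on the way.

This paper makes three contributions, stated for the closest-approach payoff.

1. Under a bound on a lateral index $\Psi$ and a front condition, we confine the attacker to its initial ADR and obtain the value and a saddle point for every target (Theorems 1 and 2). The nearest point need not be unique. For players within their terminal speeds, the hypotheses hold beyond an explicit separation (Corollary 1).
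2. For plays that satisfy the conditions of [12] and in which the attacker is approaching the target at capture, we find a further necessary condition. Its strict form is sufficient for optimality of the final stage. MRR plays violate it (Theorem 3).
3. On a specified class of states, the ADR gives the value for every target if and only if $\Psi\le b-a$ (Theorem 4). An explicit example shows that the condition of [12] is not sufficient, also for the payoff used there.

Section 2 states the game. Section 3 constructs the strategy and proves the results. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Problem Formulation

The attacker $A$ and the defender $D$ move in $\mathbb R^n$, $n\ge2$, according to
$$\dot x_i=v_i,\qquad \dot v_A=-\mu v_A+u,\qquad \dot v_D=-\mu v_D+w. \tag{1}$$
The controls are measurable, with $|u|\le a$ and $|w|\le b$. We assume $0<a<b$, $\mu>0$ and $x_{A0}\ne x_{D0}$. The capture time $t_f$ is the first time at which $x_A=x_D$. The terminal speed bounds
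$$|v_{A0}|\le a/\mu,\qquad |v_{D0}|\le b/\mu \tag{2}$$
hold for players who were once at rest. We assume them only where stated.

For a continuous function $\Phi$, the attacker minimizes and the defender maximizes
$$J(u,w)=\inf_{0\le t\le t_f}\Phi(x_A(t)). \tag{3}$$
For a *point target*, placed at the origin, $\Phi(x)=|x|$ and $J$ is the closest approach, as in [13].

A defender strategy $\Gamma$ maps attacker controls to defender controls. It is non-anticipative: $\Gamma[u]$ on $[0,t]$ depends only on $u$ on $[0,t]$. The pair $(u^*,\Gamma)$ is a *saddle point* with value $V$ if
$$J(u^*,w)\le V\le J(u,\Gamma[u])\quad\text{for all controls }u,w. \tag{4}$$
State feedback is discussed in Remark 2.

The payoff in [12] is $J_f=|x_A(t_f)|$, which we set to $0$ if the attacker reaches the target first. Clearly $J\le J_f$. The payoffs differ when the attacker overshoots the target, and the following notion links them.

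**Definition 1 (Homing state).** An attacker state $(x,v)$ is *homing* if some control takes the attacker from it to the origin with $|x_A|\le|x|$ throughout.

An attacker who reaches a homing state $(x,v)$ no later than capture secures $J_f\le|x|$.

**Lemma 1.** *Let $x\neq0$. If $|x+v/\mu|<|x|$, or if $v$ is a positive multiple of $-x$, then all states near $(x,v)$ are homing.*

Appendix A contains the proof.

## 3 Optimal Strategies and Their Limits

### 3.1 Isochrones and Interception Curve

For real $s$ put $E(s)=e^{-\mu s}$, $\phi(s)=(1-E(s))/\mu$ and $\rho(s)=(s-\phi(s))/\mu\ge0$. Then $\rho'=\phi$, $\phi'=E$, and
$$\phi(s+\delta)=\phi(s)+E(s)\phi(\delta),\qquad \rho(s+\delta)=\rho(s)+\phi(s)\phi(\delta)+\rho(\delta). \tag{5}$$
For $s>0$ let $g=\phi/\rho$ and $h=\phi g-E$. Since $\rho\le s\phi$ and $sE<\phi$, we have $h>0$.

Let $o_i(t)=x_{i0}+\phi(t)v_{i0}$. By (1), $x_A(t)=o_A(t)+\rho(t)\bar u$, where $\bar u$ is the average of $u(r)$ over $[0,t]$ with weight $\phi(t-r)$. The same holds for the defender. So the positions reachable at time $t$ form the balls $\mathcal A(t)=\{\pi_A(t,\cdot)\le0\}$ and $\mathcal D(t)=\{\pi_D(t,\cdot)\le0\}$, where
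$$\pi_A(t,x)=|x-o_A(t)|^2-a^2\rho(t)^2,\qquad \pi_D(t,x)=|x-o_D(t)|^2-b^2\rho(t)^2 .$$
Their boundaries are the isochrones of [8,12]. A point of an isochrone is reached at that time by only one control, which is constant.

For the relative state $z=x_A-x_D\neq0$, $\dot z=v_A-v_D$, define
$$c(s)=\frac{z+\phi(s)\dot z}{\rho(s)},\qquad q(s)=\phi(s)c(s)-E(s)\dot z. \tag{6}$$
Constant controls bring the players together after time $s$ exactly when $w-u=c(s)$. At that moment $v_D-v_A=q(s)$. We call $c$ the *interception curve*.

Where $q\neq0$, put $e=q/|q|$, $\ell=c\cdot e$, $c_\perp=c-\ell e$ and $m=|c_\perp|$. Thus $m$ is the relative acceleration across the closing velocity. From (6),
$$c'=-q/\rho,\qquad q'=c-(\mu+g)q,\qquad m|q|=|c\wedge q|=E\,|z\wedge\dot z|/\rho,$$
and hence
$$|q|'=\ell-(\mu+g)|q|,\qquad m'=-\ell m/|q|. \tag{7}$$

The norm $|c(s)|$ tends to $\infty$ as $s\to0$ and to $0$ as $s\to\infty$. Let $s_-<s_+$ be the first times at which it equals $a+b$ and $b-a$. These are the first external and internal tangencies of the isochrones. For $|u|\le a$, let $\tau(u)\in[s_-,s_+]$ be the first root of $|u+c(s)|=b$. An attacker holding $u$ cannot be captured before $\tau(u)$.

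We always have $q(s_-)\ne0$. Otherwise (6) gives $z=-(h\rho/E)c$ at $s_-$, and $z+\phi\dot z$ would vanish before $s_-$.

**Definition 2 (Lateral index).** With $\omega=\min\{a+b,\sqrt{7(b^2-a^2)}\}$, set
$$\Psi=\begin{cases}m(s_-),&\mu s_+\le2,\\ m(s_-)\max\{1,\ \mu|q(s_-)|/\omega\},&\mu s_+>2.\end{cases} \tag{8}$$

Under (2), $\mu|q(s_-)|\le(\mu\phi+E)(a+b)=a+b$. So $\Psi=m(s_-)$ whenever (2) holds and $b\ge4a/3$.

**Lemma 2.** *If $m(s_-)\le b-a$, the following hold for $s\in[s_-,s_+]$.*

*(a) $c\cdot q>0$, and $m$ is nonincreasing.*

*(b) If $|u|\le a$ and $|u+c(s)|=b$, then $(u+c(s))\cdot q(s)>0$. Hence $\tau(u)$ is a simple root and the only root in $(0,s_+]$.*

*(c) $c(s)\cdot e(s_-)>(b-a)\rho(s-s_-)/\rho(s)$.*

*Proof.* (a) At $s_-$ we have $(|c|^2)'=-2\ell|q|/\rho\le0$ and $m<|c|$, so $\ell>0$. While $\ell>0$, (7) keeps $q$ away from zero and makes $m$ either identically zero or strictly decreasing. Thus $m<b-a\le|c|$ after $s_-$, and $\ell$ cannot reach zero on $[s_-,s_+]$.

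(b) Put $w=u+c$. Then $|w-\ell e|=|u+c_\perp|\le b=|w|$, so $w\cdot e\ge\ell/2>0$. Therefore $|u+c|^2$ has negative derivative at every root, and there is only one.

(c) Let $\delta=s-s_-$ and $P=\rho(s_-)+\phi(s_-)\phi(\delta)$. By (5) and (6),
$$\rho(s)=P+\rho(\delta),\qquad \rho(s)c(s)=Pc(s_-)-\phi(\delta)q(s_-). \tag{9}$$
The component of $c(s)$ orthogonal to $e(s_-)$ therefore has norm at most $(b-a)P/\rho(s)$. Since $|c(s)|\ge b-a$, for $\delta>0$ we get
$$(c(s)\cdot e(s_-))^2\ge(b-a)^2\frac{\rho(s)^2-P^2}{\rho(s)^2}>(b-a)^2\frac{\rho(\delta)^2}{\rho(s)^2}.$$
The inner product is positive at $\delta=0$, so it stays positive. ∎

For $k\in[1,b/a]$ define
$$M_k=\sqrt{(k-1)(b^2-ka^2)/k}.$$
It increases from $M_1=0$ to $M_{b/a}=b-a$. Call a pair of vectors $(u,w)$ *$k$-admissible* if
$$|u|\le a,\qquad w-u\in c([s_-,s_+]),\qquad |w|^2-b^2\ge k(|u|^2-a^2).$$
The next lemma takes the place of the angle inequality for simple motion in [6, Lemma 8].

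**Lemma 3.** *If $m(s_-)\le M_k$, any two $k$-admissible pairs satisfy*
$$w_1\cdot w_2-b^2\ge k(u_1\cdot u_2-a^2). \tag{10}$$

*Proof.* Write $M=M_k$ and $w_j-u_j=c_j=c(s_j)$, with $s_1\le s_2$. By Lemma 2(a),
$$c'=\frac{|q|}{\rho\ell}(c_\perp-c),\qquad \ell>0,\qquad |c_\perp|\le M.$$
Solving this linear equation gives $|c_2-\theta c_1|\le(1-\theta)M$ for some $\theta\in(0,1]$. Squaring,
$$2\theta(c_1\cdot c_2-M^2)\ge\theta^2(|c_1|^2-M^2)+(|c_2|^2-M^2).$$
As $|c_j|\ge M$, the inequality of arithmetic and geometric means yields
$$c_1\cdot c_2-M^2\ge\sqrt{(|c_1|^2-M^2)(|c_2|^2-M^2)}. \tag{11}$$

Put $d_j=ku_j-w_j$. Expanding both sides shows that
$$(k-1)\big[w_i\cdot w_j-b^2-k(u_i\cdot u_j-a^2)\big]=k(c_i\cdot c_j-M^2)-d_i\cdot d_j .$$
For $i=j$, admissibility gives $|d_j|^2\le k(|c_j|^2-M^2)$. For $i\ne j$ the right side is then nonnegative by (11) and the Cauchy–Schwarz inequality. This proves (10) for $k>1$. A $1$-admissible pair is $k$-admissible for every $k>1$, so the case $k=1$ follows by taking a limit. ∎

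### 3.2 Confinement of the Attacker

**Definition 3 (Interception strategy).** The strategy $\Gamma^*$ applies
$$w=u+c^*,\qquad c^*=c(\tau(u)), \tag{12}$$
where $u$ is the attacker's current control, and $c$ and $\tau$ are computed from the current state.

Thus $|w|=b$, and the defender heads for the earliest interception that would be possible if $u$ stayed constant. This is the rule used for simple motion in [2,6]. It does not involve the target.

Fix an absolute time $T$ and evaluate (6) at $s=T-t$ along a play. Since $\ddot z=-\mu\dot z-c^*$,
$$\frac{dc}{dt}=g(c-c^*),\qquad \frac{dq}{dt}=h(c-c^*). \tag{13}$$

Let $\mathcal G$ be the set of relative states with $z\ne0$ and $m(s_-)\le b-a$. On $\mathcal G$ the first roots $s_\pm$ are simple, and the strict inequalities of Lemma 2 hold on compact sets of $(s,u)$. They therefore persist on an open set $\mathcal O\supset\mathcal G$. There $s_\pm$ and $\tau(u)$ are smooth by the implicit function theorem. So for each measurable $u$, (12) defines a unique play as long as the state stays in $\mathcal O$, and the dependence on $u$ is non-anticipative.

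By (13), the absolute tangency times $T_\pm=t+s_\pm$ satisfy
$$\dot T_\pm=\left.\frac{\phi\;c\cdot(c-c^*)}{c\cdot q}\right|_{s=s_\pm}. \tag{14}$$
Since $|c^*|\le a+b$, we have $\dot T_-\ge0$. On $\mathcal G$, inequality (11) with $M=b-a$ gives $c(s_+)\cdot c^*\ge(b-a)^2$, so $\dot T_+\le0$. After shrinking $\mathcal O$ we may thus assume $\dot s_+<0$ on $\mathcal O$ for every $u$.

**Lemma 4.** *Along a play of $\Gamma^*$ in $\mathcal O$, the product $m(s_-)|q(s_-)|$ is nonincreasing. Moreover, $\frac{d}{dt}m(s_-)\le0$ at almost every time at which $\mu|q(s_-)|\le\omega$ or $\mu s_+\le2$.*

Appendix B contains the proof. From the initial state define
$$Q_k=\pi_D-k\pi_A,\qquad \mathcal K_k(t)=\{x\in\mathcal A(t):Q_k(t,x)\ge0\}.$$
For $t\le s_-$ we have $\mathcal K_k(t)=\mathcal A(t)$.

**Theorem 1.** *Let $k\in[1,b/a]$ and let the initial state satisfy $\Psi\le M_k$. Against every attacker control, $\Gamma^*$ is well defined until capture, $t_f\le s_+$, and $x_A(t)\in\mathcal K_k(t)$ for all $t\in[0,t_f]$.*

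*Proof.* Let $[0,t_*)$ be the maximal interval on which the play exists in $\mathcal O$, and let $\Psi_0$ be the initial index.

*Invariance.* If $\mu s_+\le2$ initially, this remains true, and $m(s_-)$ is nonincreasing by Lemma 4. Otherwise consider $\max\{m,\mu m|q|/\omega\}$ at $s_-$. Its first entry is the maximum only when $\mu|q|\le\omega$, so it is nonincreasing by Lemma 4. In both cases $m(s_-)\le\Psi_0\le M_k$ throughout, and the state stays in $\mathcal G$.

*Capture.* As $T_+$ is nonincreasing and $T_+(t)>t$, we have $t_*\le T_+(t)$ for all $t<t_*$. The state has a limit at $t_*$. Suppose $z(t_*)\ne0$. Then $T_-$ increases to a limit $\bar T>t_*$, and $|c(\bar T-t_*)|=a+b$ for the limit state.

For $T\in(t_*,\bar T)$, the two balls reachable at time $T$ are already disjoint when computed from some $t<t_*$. They only shrink as $t$ grows. So the limit state has $s_-=\bar T-t_*$. Since $q(s_-)\ne0$, it belongs to $\mathcal G$ by continuity, which contradicts maximality. Hence $t_f=t_*\le T_+(0)$.

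*Confinement.* By continuity it suffices to treat $T$ with $T_-(0)<T<t_f$. Let $t_1<T$ be the first time at which $T_-(t_1)=T$. Then $T_-(t)\le T\le T_+(t)$ on $[0,t_1]$. Let $B$ be the ball that the attacker can reach at time $T$ from its state at $t_1$, and fix $x$ in the interior of $B$.

For $t\le t_1$, define $\bar u,\bar w$ by
$$x=x_A(t)+\phi v_A(t)+\rho\bar u=x_D(t)+\phi v_D(t)+\rho\bar w,$$
with $\phi,\rho$ evaluated at $T-t$. Then $|\bar u|\le a$ and $\bar w-\bar u=c(T-t)$. The function
$$Q(t)=\rho^2\big[|\bar w|^2-b^2-k(|\bar u|^2-a^2)\big]$$
satisfies $Q(0)=Q_k(T,x)$. Also $Q(t_1)>0$, because at $t_1$ the two balls are externally tangent. The vectors $\rho\bar u$ and $\rho\bar w$ have derivatives $-\phi u$ and $-\phi w$, so
$$\dot Q=-2\rho\phi\big[\bar w\cdot w-b^2-k(\bar u\cdot u-a^2)\big].$$

The applied pair $(u,w)$ is $k$-admissible since $|w|=b$. So is $(\bar u,\bar w)$ whenever $Q\ge0$, and then $\dot Q\le0$ by Lemma 3. Going backward from $t_1$, we obtain $Q(0)\ge Q(t_1)>0$. By closure, $Q_k(T,\cdot)\ge0$ on $B$, and $B$ contains $x_A(T)$. ∎

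### 3.3 Optimal Strategy

The closed attacker's dominance region is the compact set
$$\mathcal R=\{x:\ \pi_A(t,x)=0\le\pi_D(t,x)\text{ for some }t\in[0,s_+]\}.$$
It is the normal ADR of [12] together with the intersections of the isochrones.

**Definition 4 (Front condition).** Condition $(F_k)$ holds if $\partial_tQ_k(t,x)<0$ whenever $s_-<t\le s_+$, $x\in\mathcal A(t)$ and $Q_k(t,x)=0$.

At such a point $\pi_D\le0$, so $x=o_A+\rho u=o_D+\rho w$ with $|u|\le a$ and $|w|\le b$. In these terms,
$$-\frac{\partial_tQ_k}{2\rho}=(b^2-ka^2)\phi+E\,(w\cdot v_{D0}-k\,u\cdot v_{A0}). \tag{15}$$
Where the isochrones meet, (15) equals $b\sigma_D-ka\sigma_A$. Here $\sigma_i$ is the outward normal speed of the isochrone of player $i$. So at those points $(F_{b/a})$ says that the defender's isochrone advances faster than the attacker's.

**Theorem 2.** *Suppose $\Psi\le M_k$ and $(F_k)$ hold for some $k\in[1,b/a]$.*

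*(a) Against every attacker control, $\Gamma^*$ captures by time $s_+$, and the attacker stays in $\mathcal R$ until capture.*

*(b) Let $\Phi$ be continuous. Let $x^*=o_A(t^*)+\rho(t^*)u^*$ be any minimizer of $\Phi$ on $\mathcal R$, with $|u^*|=a$ and $t^*$ as in the definition of $\mathcal R$. Then the constant control $u^*$ and $\Gamma^*$ form a saddle point, with*
$$V=\min_{x\in\mathcal R}\Phi(x).$$

*(c) For a point target, suppose the attacker's state at $t^*$ is homing. Then $V$ is also the value for $J_f$. The attacker plays $u^*$ until $t^*$ and then homes.*

*Proof.* (a) By Theorem 1 it suffices to show $\mathcal K_k(t)\subset\mathcal R$ for $t\le s_+$. Let $x\in\mathcal K_k(t)$, and let $t'$ be least such that $x\in\mathcal A(r)$ for all $r\in[t',t]$. Then $\pi_A(t',x)=0$.

Suppose $Q_k(t',x)<0$. Then $t'>s_-$, and at the first zero of $Q_k(\cdot,x)$ in $(t',t]$ the derivative is nonnegative. This contradicts $(F_k)$. So $\pi_D(t',x)\ge0$ and $x\in\mathcal R$.

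(b) Part (a) gives the right inequality in (4). By Lemma 2(b), $t^*\le\tau(u^*)$. So the attacker reaches $x^*$ no later than capture, which gives the left inequality.

(c) This follows from (b), $J\le J_f$ and Definition 1. ∎

Against $u^*$, the strategy $\Gamma^*$ plays the constant control $u^*+c(\tau(u^*))$. Indeed, along this pair of controls the planned meeting remains the earliest possible one. If $t^*=\tau(u^*)$, the equilibrium play is therefore the ADR play of [12].

**Corollary 1.** *Assume (2). The hypotheses of Theorem 2 hold with $k=b/a$ in each of the following cases.*

*(i) $b\ge4a/3$ and*
$$|v_{A0}|+|v_{D0}|\le(b-a)(e^{\mu s_-}-1)/\mu. \tag{16}$$

*(ii) $b>a$ is arbitrary and*
$$|x_{A0}-x_{D0}|\ge\frac{a+b}{\mu^2}\ln\Lambda,\qquad \Lambda=\frac{\max\{2b,\ (a+b)^2/\omega\}}{b-a}.$$

*Proof.* For $k=b/a$, expression (15) is at least $b[(b-a)\phi-E(|v_{A0}|+|v_{D0}|)]$. Under (16) this is positive for $t>s_-$, so $(F_{b/a})$ holds. Also $c-q/\phi=E\dot z/\phi$, so $m\le E|\dot z|/\phi$. Hence (16) gives $m(s_-)\le b-a$. In case (i), $\Psi=m(s_-)$ and we are done.

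In case (ii), evaluating at $s_-$ gives $|z|\le(a+b)\rho+\phi|\dot z|\le(a+b)s_-/\mu$. So $e^{\mu s_-}\ge\Lambda$, which implies (16). Finally,
$$\mu m|q|/\omega\le\mu E|c||\dot z|/\omega\le E(a+b)^2/\omega\le b-a.$$
Thus $\Psi\le b-a$. ∎

**Remark 1.** Under the hypotheses of Theorem 2, the three difficulties listed in the conclusion of [12] are resolved. Interception on the way is impossible by Lemma 2(b). The third type of dominance region lies in $\mathcal R$, because $\mathcal A(t)\setminus\mathcal D(t)\subset\mathcal K_k(t)$. Several minimizers cause no problem, because $\Gamma^*$ guards all of $\mathcal R$ at once.

**Remark 2.** The defender's guarantee can also be achieved by feedback, with motions understood as uniform limits of sample-and-hold trajectories. The alternative theorem of Krasovskii and Subbotin [14] applies to (1), since the controls enter separately. For closed sets $\mathcal M,\mathcal N$ and a finite horizon, it gives two possibilities:

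- the defender has a feedback $w(t,\text{state})$ all of whose motions reach $\mathcal M$ by the horizon while staying in $\mathcal N$; or
- the attacker has a feedback none of whose motions does so.

Take $\mathcal M=\{x_A=x_D\}$, $\mathcal N=\{x_A\in\mathcal R\}$ and horizon $s_+$. Every sample-and-hold play against $\Gamma^*$ reaches $\mathcal M$ within $\mathcal N$, and so does every limit of such plays. Hence the first possibility holds.

### 3.4 A Test for Stationary Plays

From now on the target is a point.

**Definition 5 (Stationary play).** Let constant controls $u^*,w^*$ lead to capture at time $t_f$ at $x_f\ne0$, with velocities $v_{Af},v_{Df}$. Put $p=x_f/|x_f|$. The play is *stationary* if there are co-states $\gamma,\lambda$ with
$$\gamma+\lambda=p,\quad \gamma\cdot v_{Af}+\lambda\cdot v_{Df}=0,\quad \gamma\cdot u^*=-a|\gamma|,\quad \lambda\cdot w^*=b|\lambda|. \tag{17}$$

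These are the conditions verified in [12, Theorem 3]. The second is $H=0$.

Put $q^*=v_{Df}-v_{Af}$ and $c^*=w^*-u^*$. Suppose the attacker is approaching the target at capture, that is, $p\cdot v_{Af}<0$. Then $\lambda\cdot q^*=-p\cdot v_{Af}>0$. So $\lambda\ne0$, $|w^*|=b$ and $w^*\cdot q^*>0$. Define
$$\kappa=\frac{b|\gamma|}{a|\lambda|},\qquad k^*=\min\{\kappa,b/a\},\qquad m_f=m(t_f).$$

**Theorem 3.** *Consider a stationary play with $p\cdot v_{Af}<0$.*

*(a) Suppose $\kappa<1$, or $\kappa\ge1$ and $m_f>M_{k^*}$. Then, for all small $s>0$, the attacker can change its control at time $t_f-s$ and obtain $J<|x_f|$, whatever the defender does from then on. So no strategy that answers $u^*$ with $w^*$ secures $|x_f|$.*

*(b) Suppose $1\le\kappa\le b^2/a^2$, $\Psi\le M_{k^*}$, $t_f\le s_+$ and $p\cdot x_{A0}\ge|x_f|$. Then $(u^*,\Gamma^*)$ is a saddle point with value $|x_f|$.*

*(c) Suppose $\kappa>1$ and $m_f<M_{k^*}$. Then $(u^*,\Gamma^*)$ is a saddle point with value $|x_f|$ from every state of the play that is close enough to capture.*

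*If all states near $(x_f,v_{Af})$ are homing, the same holds for $J_f$, with the attacker homing at the end.*

*Proof.* Extend the nominal trajectories beyond $t_f$:
$$\begin{aligned}x_A^*(t)&=x_f+\phi(t-t_f)v_{Af}+\rho(t-t_f)u^*,\\ x_D^*(t)&=x_f+\phi(t-t_f)v_{Df}+\rho(t-t_f)w^*.\end{aligned} \tag{18}$$

**(a)** We use a needle variation just before capture. Suppose $|u|\le a$ and $\theta\in\mathbb R$ satisfy
$$|u+c^*-\theta'q^*|>b\ \text{ for all }\theta'\le\theta,\qquad p\cdot(u-u^*+\theta v_{Af})<0. \tag{19}$$
Let the attacker switch to $u$ at $t_f-s$, and put $t_s=t_f+\theta\rho(s)$. Capture at a time $t\in[t_f-s,t_s]$ would require
$$x_D^*(t)-x_A^*(t)=\rho(t-t_f+s)(u+c^*-\bar w),\qquad|\bar w|\le b.$$
The left side is $(t-t_f)q^*+O((t-t_f)^2)$. Hence $t-t_f=O(s^2)$, and $\rho(t-t_f+s)/\rho(s)\to1$.

If capture were possible along a sequence $s\to0$, a limit point $\theta'\le\theta$ of $(t-t_f)/\rho(s)$ would violate (19). So for small $s$ the attacker stays outside the defender's reachable balls up to and including $t_s$. At that time
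$$|x_A(t_s)|=|x_f|+\rho(s)\,p\cdot(u-u^*+\theta v_{Af})+o(s^2)<|x_f|.$$

It remains to solve (19). Put $e=q^*/|q^*|$ and let $\perp$ denote components orthogonal to $e$. If $m_f>b-a$, take $u=ac^*_\perp/m_f$ and $\theta$ large.

Now let $m_f\le b-a$, and choose $k\in[1,b/a]$ with $M_k=m_f$. The hypothesis says that $\kappa<k$. For $|u|=a$ define
$$W(u)=u_\perp+c^*_\perp+\sqrt{b^2-|u_\perp+c^*_\perp|^2+k(|u|^2-a^2)}\;e. \tag{20}$$
Then $|W(u)|=b$ and $W(u)=u+c^*-\theta(u)q^*$ for a number $\theta(u)$. The first condition in (19) holds for every $\theta<\theta(u)$. At $\theta=\theta(u)$ we have $u-u^*+\theta v_{Af}=W(u)-w^*+\theta v_{Df}$. So (17) gives
$$\begin{aligned}p\cdot(u-u^*+\theta(u)v_{Af})&=\gamma\cdot(u-u^*)+\lambda\cdot(W(u)-w^*)\\&=\frac{|\lambda|}{2b}\big(\kappa|u-u^*|^2-|W(u)-w^*|^2\big).\end{aligned}$$
It suffices to make this negative.

If $\kappa=0$, any $u$ on the sphere with $u_\perp\ne u^*_\perp$ does so. Otherwise $|u^*|=a$ and $W(u^*)=w^*$. Use (20) also off the sphere. It is smooth near $u^*$, because $w^*\cdot e>0$. There is a line through $u^*$ along which $W$ stretches lengths by $\sqrt k$:

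- If $k=1$, the radicand is $b^2-a^2+(u\cdot e)^2$, and any line orthogonal to $e$ works.
- If $k>1$, put $u_0=c^*_\perp/(k-1)$. The radicand equals $k(u\cdot e)^2+(k-1)|u_\perp-u_0|^2$, so $u^*\neq u_0$. On each ray from $u_0$, the map $W$ is affine and stretches by $\sqrt k$. Since $|u_0|^2=(b^2-ka^2)/(k^2-k)\ge a^2$, the ray through $u^*$ contains every point at which its line meets the sphere.

If the line meets the sphere at a second point $u$, then $|W(u)-w^*|^2/|u-u^*|^2=k$. If it is tangent, this ratio tends to $k$ as $u\to u^*$ along the great circle with that tangent. Since $\kappa<k$, part (a) follows.

**(b)** Take $k=k^*$. By Lemma 2(b), $t_f=\tau(u^*)$, so the attacker secures $|x_f|$. Since $|x|\ge p\cdot x$, Theorem 1 reduces the defender's guarantee to proving $p\cdot(x-x_f)\ge0$ for $x\in\mathcal K_k(t)$ and $t\le s_+$.

First let $t\in[s_-,s_+]$. Write
$$x=x_A^*(t)+\rho(t)(u-u^*)=x_D^*(t)+\rho(t)(w-w^*), \tag{21}$$
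and put $\alpha=a^2-u\cdot u^*\ge\frac12|u-u^*|^2$ and $\beta=b^2-w\cdot w^*$. Both $(u,w)$ and $(u^*,w^*)$ are $k$-admissible, so $\beta\le k\alpha$ by Lemma 3. From (17), (18) and (21),
$$p\cdot(x-x_f)=\frac{|\lambda|}{b}\Big[\rho(t)(\kappa\alpha-\beta)+\rho(t-t_f)(b^2-\kappa a^2)\Big]. \tag{22}$$
Both terms are nonnegative.

For $t\le s_-$, let $f(t)=\min_{\mathcal A(t)}p\cdot x=p\cdot o_A(t)-a\rho(t)$. The function $f'/E$ is decreasing, so $f$ attains its minimum over $[0,s_-]$ at an endpoint. We have $f(0)\ge|x_f|$ by assumption, and $f(s_-)\ge|x_f|$ by (22).

**(c)** Fix $k\in(1,k^*)$ with $m_f<M_k$. Restart the clock so that $t_f=s$ is small. By (18),
$$c(t)=c^*-\frac{\phi(t-s)q^*+\rho(t-s)c^*}{\rho(t)}.$$
As $w^*\cdot q^*>0$, this gives $w^*\cdot(u^*+c(t))>b^2$ for $0<t<s$. Hence $s=\tau(u^*)$.

On $(0,2s]$, the bound $|c(t)|\le a+b$ forces $t-s=O(s^2)$. At $t=s+\theta\rho(s)$ we have $c\to c^*-\theta q^*$ and $q\to q^*$ as $s\to0$, locally uniformly in $\theta$. The limit line passes at distance $m_f<b-a$ from the origin. Therefore $s_\pm=s+O(s^2)$ and $\Psi=m(s_-)\to m_f$. For small $s$ we thus have $\Psi\le M_k$. We also have $p\cdot x_{A0}\ge|x_f|$, because $p\cdot v_{Af}<0$.

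The proof of (b) now applies, except that the second term of (22) may be negative. Below, $C$ denotes constants independent of $s$. Taking the inner product of (21) with $w^*$ gives $|t-s|\le C\rho(t)(\sqrt\alpha+|\beta|)$. As $|w|\le2a+b$, the number $\beta$ is bounded. So
$$\rho(t-s)\le C\rho(t)^2(\alpha+|\beta|).$$
Since $\beta\le k\alpha$ and $k<\kappa$, we have $\alpha+|\beta|\le C(\kappa\alpha-\beta)$. Thus the first term of (22) dominates for small $s$.

The statements for $J_f$ follow from Definition 1. ∎

For the MRR strategy, [12] establishes (17) with $\gamma=0$, so $\kappa=0$. Part (a) gives the following.

**Corollary 2.** *Consider a stationary play with $\gamma=0$, such as an MRR play, and suppose $p\cdot v_{Af}<0$. A defender strategy that follows this play against $u^*$ does not secure $J\ge|x_f|$. If the states near $(x_f,v_{Af})$ are homing, it does not secure $J_f\ge|x_f|$ either.*

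### 3.5 Sharpness of the Threshold

Let $\nu=c(s_-)/(a+b)$. The isochrones first touch at $x_-=o_A(s_-)-a\rho(s_-)\nu$. Call this contact *regular* if $s_-$ is the only nonnegative zero of $\pi_A(\cdot,x_-)$, the last zero of $\pi_D(\cdot,x_-)$, and a simple zero of both. The normal speeds $\sigma_A,\sigma_D$ at $x_-$ are then positive.

**Theorem 4.** *Suppose the first contact is regular, and that $m(s_-)>b-a$ or $b\sigma_D<a\sigma_A$. For all small $r>0$, the target $x_--r\nu$ has $x_-$ as its nearest point in $\mathcal R$, and the ADR play to $x_-$ is stationary. Nevertheless, by observing the defender's state once, the attacker can secure $J\le r'$ for some $r'<r$.*

*Consequently, let $b\ge4a/3$, and let the initial state satisfy (2) and $(F_{b/a})$ and have regular first contact. Then the value equals the distance from the target to $\mathcal R$ for every point target if and only if $m(s_-)\le b-a$.*

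*Proof.* Near $x_-$, the zeros in the definition of regularity are smooth functions $t_A(x)$ and $t_D(x)$, and $\mathcal R=\{t_A\le t_D\}$. Their gradients at $x_-$ are $-\nu/\sigma_A$ and $\nu/\sigma_D$. So $\partial\mathcal R$ is smooth there with inner normal $\nu$, and $x_-$ is the nearest point for small $r$.

The play $u^*=-a\nu$, $w^*=b\nu$ has $p=\nu$, $p\cdot v_{Af}=-\sigma_A$ and $p\cdot v_{Df}=\sigma_D$. It satisfies (17) with
$$\gamma=\frac{\sigma_D}{\sigma_A+\sigma_D}\nu,\qquad\lambda=\frac{\sigma_A}{\sigma_A+\sigma_D}\nu .$$
Thus $\kappa=b\sigma_D/(a\sigma_A)$, and Theorem 3(a) applies for some small $s$.

As in the obstacle example of [6], the attacker first makes the defender commit. It plays $u^*$ until $s_--s$ and then observes the defender's state $Y$.

- If $Y$ is the nominal state, it makes the switch of Theorem 3(a).
- Otherwise the defender can no longer be at $x_-$ at time $s_-$, and the attacker keeps $u^*$ slightly beyond $s_-$.

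In either case the attacker stays outside the defender's closed reachable balls on a compact time interval and ends at distance less than $r$. The same continuation therefore works for all states near $Y$. The possible states $Y$ form a compact set, so finitely many continuations suffice. This gives $r'<r$.

The equivalence follows from this and Theorem 2, since $\Psi=m(s_-)$ under its hypotheses. ∎

## 4 Examples

We use the parameters of [12], namely $n=2$, $a=1$, $b=2$ and $\mu=1$. Under (2), Corollary 1(ii) solves the game with payoff $J$ for every target whenever the separation is at least $3\ln4\approx4.16$. The following examples concern shorter ranges.

**Example 1 (The threshold).** Let $\rho_0=\rho(\ln2)=\ln2-\frac12$ and $0\le\zeta\le\frac32$. Take
$$v_{A0}=0,\qquad v_{D0}=(0,-\zeta),\qquad z=\Big(\rho_0\sqrt{9-\zeta^2},\ (\rho_0-\tfrac12)\zeta\Big).$$
At $s=\ln2$ we have $c=(\sqrt{9-\zeta^2},\zeta)$ and $q=(\frac12\sqrt{9-\zeta^2},0)$.

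For $s\le0.6$, the first coordinate of $c$ exceeds $3$, since $\rho(0.6)<0.149$ and $\rho_0>0.193$. On $[0.6,\ln2]$ we have $(e^s-1)|c|>0.82\cdot2.5>\zeta$. So there $c\cdot q>0$ and $|c|$ is decreasing. Hence $s_-=\ln2$ and $\Psi=\zeta$.

If $\zeta\le1$, then (16) holds, and the value is the distance to $\mathcal R$ for every target.

If $\zeta>1$, Theorem 4 applies. The contact is regular because the attacker starts at rest and $\mathcal D(t)$ expands strictly for $t\ge\ln2$. The attacker's velocity at $x_-$ points at the target of Theorem 4, so by Lemma 1 the conclusion holds for $J_f$ too. Thus the ADR play satisfies the condition of [12, Theorem 3] and is not optimal for the payoff of [12].

**Example 2 (The front condition).** Take $v_{A0}=v_{D0}=(-1,0)$ and $z=(3\rho(\ln\frac74),0)$. Then $s_-=\ln\frac74$, $\Psi=0$, $\sigma_A=1$ and $\sigma_D=\frac27$.

We have $\pi_A(t,x_-)=(s_--t)(s_--\phi(t)+\rho(t))$. The second factor is positive, because $\phi-\rho\le1-\ln2<s_-$. Also $\mathcal D(t)$ expands strictly for $t\ge s_-$. So the contact is regular, and $b\sigma_D<a\sigma_A$. By Theorem 4, the front condition cannot be dropped from Theorem 2, even for equal initial velocities.

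## 5 Conclusion

Under the lateral bound and the front condition, the dominance region gives the value of the reach-avoid game for damped double integrators, and one defender strategy is optimal for all targets. A vanishing Hamiltonian alone does not ensure this, because the attacker may be able to dodge just before capture.

Three questions remain open.

1. We do not determine the value when the ADR formula fails.
2. For a fixed target and a state outside Theorem 2 and Theorem 3(b), a stationary play may pass the test of Theorem 3. Its optimality from the initial state is then undecided.
3. We do not know the exact threshold for states in which the extra factor in (8) exceeds one.

## Appendix A. Proof of Lemma 1

Suppose $|x+v/\mu|<|x|$, which is an open condition. The point $\xi=x_A+v_A/\mu$ obeys $\dot\xi=u/\mu$, and $\dot x_A=\mu(\xi-x_A)$. Move $\xi$ straight to the origin and hold it there. Then $|x_A|\le|x|$ throughout, and $(x_A,v_A)\to0$. Once the state is small, the constant control $-(x_A+\phi(1)v_A)/\rho(1)$ is admissible and reaches the origin along a small path.

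Now let $v$ be a positive multiple of $-x$. The constant control $-ax/(2|x|)$ reaches the origin at some time $t_1$. From any nearby state, a nearby constant control reaches it at $t_1$, and any two velocities on that path make an acute angle. Since $x_A(t)=-\int_t^{t_1}v_A$, we get $x_A\cdot v_A<0$ for $t<t_1$. ∎

## Appendix B. Proof of Lemma 4

Write $s=s_-$, $\tau=\tau(u)$ and $\delta=\tau-s$. Subscripts $\tau$ and $\delta$ indicate the argument, and unmarked functions are evaluated at $s$. Put
$$P=\rho+\phi\phi_\delta,\qquad y=\ell/|q|,\qquad \eta=(b-a)/|q|.$$
By (9) and the inequality of Lemma 2(c), which holds on $\mathcal O$,
$$c-c^*=\frac{\rho_\delta c+\phi_\delta q}{\rho_\tau},\qquad Py\ge\phi_\delta+\eta\rho_\delta. \tag{23}$$
Then (14) gives
$$\dot T_-=\frac{\phi}{\rho_\tau}\Big(\frac{\rho_\delta|c|^2}{y|q|^2}+\phi_\delta\Big)\ge\frac{\phi(\rho_\delta y+\phi_\delta)}{\rho_\tau}\ge\frac{\phi\phi_\delta}{P}. \tag{24}$$

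Along the play, $\frac{d}{dt}(z\wedge\dot z)=-(\mu+g_\tau)\,z\wedge\dot z$. If $z\wedge\dot z=0$, then $m\equiv0$ and there is nothing to prove. Otherwise, using $m|q|=E|z\wedge\dot z|/\rho$, $\dot s=\dot T_--1$ and (24),
$$\frac{d}{dt}\ln(m|q|)=g-g_\tau-(\mu+g)\dot T_-\le\frac{\phi E_\delta}{P}-\frac{\phi E_\delta+\phi_\delta}{P+\rho_\delta}. \tag{25}$$
The right side is nonpositive, because $\phi E_\delta\rho_\delta\le\phi\phi_\delta^2\le\phi_\delta P$. This proves the first claim.

By (7) and (13),
$$\frac{d}{dt}\ln|q|=\frac{h\,e\cdot(c-c^*)}{|q|}+(y-\mu-g)\dot T_- .$$
Subtract this from the equality in (25). Use (23), the equality in (24), and the identity $\rho_\tau(g-g_\tau)=h\phi_\delta+g\rho_\delta$, which follows from (5). The result is
$$\rho_\tau\frac{d}{dt}\ln m=F:=\rho_\delta\Big(g-hy-\frac{\phi|c|^2}{|q|^2}\Big)-\phi\phi_\delta y .$$

If $\delta=0$ or $\rho|c|^2\ge|q|^2$, then $F\le0$. So assume $\delta>0$ and $\rho|c|^2<|q|^2$. Using $|c|/|q|\ge y$, $h/g=\phi-\rho/\phi+\mu\rho$ and $\phi_\delta+\mu\rho_\delta=\delta$, we get
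$$\frac{F}{g\rho_\delta y}\le(1-\phi y)\Big(\frac1y+\frac\rho\phi\Big)-\frac{\rho\,\delta}{\rho_\delta}.$$
We may therefore also assume $\phi y<1$.

Define
$$\chi(s)=\frac{\rho(s)}{s\phi(s)}=\frac12+\frac12\coth\frac{\mu s}2-\frac1{\mu s}\le\frac{6+\mu s}{12},$$
where the bound follows from $\coth r\le1/r+r/3$. By (23), and since $P\ge s\phi_\delta$,
$$0<1-\phi y\le\frac\rho P(1-\eta g\rho_\delta),\qquad \frac1y+\frac\rho\phi\le\frac P{\phi_\delta}(1+\chi(s)).$$
So $F\le0$ follows from
$$(1-\eta g\rho_\delta)(1+\chi(s))\chi(\delta)\le1. \tag{26}$$

**Case 1: $\mu s_+\le2$.** Here $\mu\delta\le2-\mu s$. The left side of (26) is at most $(18+\mu s)(8-\mu s)/144\le1$.

**Case 2: $\mu|q|\le\omega$.** Here $\mu s-1\le\mu^2\rho<\mu^2|q|^2/(a+b)^2\le1$. So $\mu s<2$ and $\chi(s)\le\frac23$. Hence
$$\frac{\phi^2}{\rho}=\frac{\phi}{s\chi(s)}\ge\frac34(1-e^{-2})>0.64,\qquad g\ge\frac{0.8}{\sqrt\rho}\ge\frac{0.8(a+b)}{|q|}.$$
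It follows that
$$\eta g\ge\frac{0.8(b^2-a^2)}{|q|^2}\ge\frac{0.8\mu^2}{7}>\frac{\mu^2}{9}.$$
Since $\mu^2\rho_\delta\ge\mu\delta-1$, the left side of (26) is at most
$$\frac{10-\mu\delta}{9}\cdot\frac53\cdot\frac{6+\mu\delta}{12}\le\frac{320}{324}<1.\qquad∎$$

## References

[1] R. Isaacs. *Differential Games*. Wiley, 1965.

[2] L. A. Petrosyan. *Differential Games of Pursuit*. World Scientific, 1993.

[3] M. Dorothy, D. Maity, D. Shishika, A. Von Moll. One Apollonius circle is enough for many pursuit-evasion games. arXiv:2111.09205.

[4] Y. Lee, E. Bakolas. Guarding a target set from a single attacker in the Euclidean space. arXiv:2109.07075.

[5] W. Huang, L. Liang, N. Xu, F. Deng. Value of multi-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: relaxation of convexity condition. arXiv:2510.27271.

[6] W. Huang, L. Liang, N. Xu, F. Deng. Dominance regions of pursuit-evasion games in non-anticipative information patterns. arXiv:2502.02932.

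[7] L. S. Pontryagin. Les jeux différentiels linéaires. *Actes du Congrès International des Mathématiciens 1970*, vol. 1, 163–171.

[8] S. Li, C. Wang, G. Xie. Optimal strategies for pursuit-evasion differential games of players with damped double integrator dynamics. *IEEE Transactions on Automatic Control*, 69:5278–5293, 2024.

[9] M. Coon, D. Panagou. Control strategies for multiplayer target-attacker-defender differential games with double integrator dynamics. *IEEE Conference on Decision and Control*, 2017.

[10] B. T. Samatov, U. B. Soyibboev. Differential game with a lifeline for the inertial movements of players. *Ural Mathematical Journal*, 7(2):94–109, 2021.

[11] B. T. Samatov, U. B. Soyibboev. Differential game with "lifeline" for Pontryagin's control example. *Izv. IMI UdGU*, 61:94–113, 2023.

[12] M. Lyu, R. Deng, Z. Shi, Y. Zhong. Reach-avoid games for players with damped double integrator dynamics. arXiv:2505.11951.

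[13] Z. Zhao, R. Yan, J. He, X. Duan. Multiplayer reach-avoid differential games with defender-side information delay. arXiv:2606.24542.

[14] N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
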